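# A converse to Hannan's Theorem for contracts with experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker can sometimes extract the full surplus from an informed expert while losing almost nothing to an uninformed one. We characterize when this is possible. We allow any decision problem with compact sets of plans and scenarios and continuous payoffs. The parties are risk neutral, the decision maker can commit and randomize, and the distribution known to an informed expert is unrestricted. Along any sequence of problems with uniformly bounded surplus, the loss under the best contracts vanishes if and only if regret can be made to vanish against every pair consisting of the default plan and one other plan. More precisely, if contracts with unlimited liability attain a loss $\varepsilon$, then rules that use no money attain regret at most $(1+o(1))\,\varepsilon\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. This bound is sharp.

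We also give a necessary and sufficient condition for every closed class of informed experts, when payments may depend on the entire scenario. In a stationary model with public states and costly forecasts, in which a dismissed expert can be rehired at cost $\kappa$, the loss is of order $\min\{1,\sqrt{(1+\kappa)(1-\delta)}\}$, where $\delta$ is the discount factor.

## 1. Introduction

For large classes of empirical tests, an ignorant but strategic forecaster can pass any test that accepts the truth. (See Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008), and Shmaya (2008).) Olszewski and Pęski (2011) responded by changing the objective. Their decision maker does not need to learn the expert's type. She wants a menu of contracts that gives her almost the first-best payoff if the expert is informed, and almost her default payoff otherwise.

They found that the existence of such menus depends on the environment. As the discount factor tends to 1, the menus exist if a dismissed expert can be rehired, but need not exist if dismissal is final. This leaves open which property of a decision problem makes the approach work. The question matters because most problems on which experts are consulted lie outside their model. Treatments and policies have lasting effects, changing course is costly, and the payoff to the default is often never observed.

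One sufficient condition comes from Hannan's (1957) Theorem. Suppose that, whatever plan the expert recommends, the decision maker can do almost as well as the better of that plan and her default, in every scenario. Then she can protect herself, and a small share of her payoff gives the expert the right incentives. One would expect contracts to accomplish much more. An expert can post a bond, guarantee his advice, or bet on his forecasts, so money could provide protection where learning cannot.

We show that, as far as full-surplus extraction is concerned, it does not. We study decision problems with compact sets of plans and scenarios, continuous payoffs, and surplus normalized to lie in $[-1,1]$. The parties are risk neutral, the decision maker can commit and randomize, and every distribution over scenarios is a possible informed type. Let $\varepsilon^*$ be the smallest loss attainable with arbitrary payments. Let $H$ be the minimax regret against the better of the default and one recommended plan. Our main result is that

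$$\varepsilon^*\le H\le(1+o(1))\,\varepsilon^*\,\frac{\ln(1/\varepsilon^*)}{\ln\ln(1/\varepsilon^*)},$$

where $o(1)$ vanishes as $\varepsilon^*\to0$, uniformly over problems. The factor on the right is the best possible, including its constant. If the expert can never be paid less than his outside option, the smallest loss equals $H$ exactly.

Thus the conclusion of Hannan's Theorem is necessary for full-surplus extraction, and every lower bound on $H$ yields a lower bound for all contracts. An equivalent condition is that first-best plans have a vanishing expected shortfall relative to the default. Irreversibility matters because it can make a risky investment efficient.

We next restrict the informed types to an arbitrary closed class, and give a necessary and sufficient condition for that case, with payments contingent on the scenario. Finally, we apply the results to a stationary version of the model of Olszewski and Pęski in which forecasts are costly and rehiring costs $\kappa$. The loss vanishes as $\delta\to1$ if and only if $\kappa(1-\delta)\to0$. For irreversible dismissal, we compute the limiting loss exactly when the expert cannot be paid less than his outside option.

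Earlier work has used no-regret methods to construct contracts. Our main result goes in the opposite direction. Section 4.1 discusses this literature.

## 2. Model

A decision maker (she) chooses a *plan* $\pi\in\Pi$. A plan specifies all her decisions, including when the expert (he) is employed, as functions of what has been observed. A *scenario* $\omega\in\Omega$ describes everything outside her control. It may be a sequence of states, or a rule by which states respond to actions. Her payoff is $y(\pi,\omega)$, net of compensating the expert for his outside option while he is employed.

We assume that $\Pi$ and $\Omega$ are compact metric spaces and that $y$ is continuous. This covers every discounted problem with finitely many actions and observations and bounded flow payoffs. It does not cover payoffs given by limits of averages.

In the absence of an expert, the decision maker follows a *default plan* $\pi^0$. The *surplus* of plan $\pi$ is

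$$x_\pi(\omega):=y(\pi,\omega)-y(\pi^0,\omega).$$

Except in Section 6, we choose units so that $|x_\pi|\le1$. For a lottery $\sigma\in\Delta(\Pi)$, let $x_\sigma:=\int x_\pi\,\sigma(d\pi)$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. For a finite positive measure $m$ on $\Omega$, we write $\langle z,m\rangle=\int z\,dm$ and $|m|=m(\Omega)$.

An informed expert knows the distribution $p\in\Delta(\Omega)$ of the scenario, and receives no private information later. Except in Section 5, every $p$ is a possible type. Nothing is assumed about the behavior of an uninformed expert.

**Contracts**

A contract $c=(\sigma,w)$ consists of a lottery over plans and a bounded Borel payment $w(\pi,\omega)$, measured in excess of the expert's outside option. Payments may be negative, and no common bound is imposed on them. Let $x_c:=x_\sigma$ and $w_c:=\int w(\pi,\cdot)\,\sigma(d\pi)$.

The decision maker commits to a menu $\mathcal C$ of contracts, from which the expert chooses one. Every menu contains the default contract, which has plan $\pi^0$ and payment 0.

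This reduced form includes contracts under which the expert sends forecasts over time. Such a contract, together with a forecasting strategy, determines decisions and payments. We list each such pair as a separate item of the menu.

**Payoffs**

Both parties are risk neutral. In scenario $\omega$, contract $c$ gives the decision maker $x_c(\omega)-w_c(\omega)$ relative to her default, and gives the expert $w_c(\omega)$ relative to his outside option.

## 3. Problem

For every finite positive measure $m$, define

$$V(m):=\max_{\pi}\langle x_\pi,m\rangle\ge0.$$

The first-best payoff against type $p$ is $V(p)$. A plan that attains it is *first best for* $p$.

We use the criterion of Olszewski and Pęski (2011). A contract $c$ is $\varepsilon$-*safe* if $x_c(\omega)-w_c(\omega)\ge-\varepsilon$ for every $\omega$. It is $\eta$-*optimal* for type $p$ if it maximizes $\langle w_c,p\rangle$ over the menu to within $\eta$. A menu is $\varepsilon$ *first best* if all its contracts are $\varepsilon$-safe, and there is an $\eta>0$ such that

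$$\langle x_c-w_c,p\rangle\ge V(p)-\varepsilon$$

for every type $p$ and every contract $c$ that is $\eta$-optimal for $p$.

The *loss* $\varepsilon^*$ is the infimum of the numbers $\varepsilon$ for which an $\varepsilon$ first best menu exists. Let $\varepsilon^*_+$ be the same infimum over menus with $w\ge0$.

Safety is required in every scenario, but in expectation over the decision maker's own lottery. This convention does not affect $\varepsilon^*$. Replacing $w(\pi,\cdot)$ by $x_\pi-x_c+w_c$ shifts the lottery risk to the expert and preserves all expected payoffs. The convention does matter for $\varepsilon^*_+$.

We compare these losses with a number whose definition involves neither incentives nor money:

$$H:=\sup_{\pi}\ \min_{\sigma}\ \max_{\omega}\ \left[x_\pi(\omega)^+-x_\sigma(\omega)\right].\tag{3.1}$$

The decision maker is handed a plan $\pi$, and wants to match the better of $\pi$ and $\pi^0$ in hindsight. The number $H$ is her minimax regret in this task. In repeated problems with observed states, bounded payoffs and no switching costs, Hannan's Theorem says that $H$ vanishes as the horizon grows. By the minimax theorem for continuous games on compact spaces,

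$$H=\sup_{\pi}\ \max_{p\in\Delta(\Omega)}\left[\langle x_\pi^+,p\rangle-V(p)\right].\tag{3.2}$$

## 4. Unrestricted experts

The following proposition is our main result.

**Proposition 1.** *In every decision problem:*

*(a) $\varepsilon^*\le\varepsilon^*_+=H$. The loss $H$ is approached by menus that pay the expert a small fixed share of $y-\min y$.*

*(b) For every integer $n\ge1$ and every $L>1$,*

$$H\le(n+L)\,\varepsilon^*+L^{-n}.\tag{4.1}$$

*In particular, $H=0$ if $\varepsilon^*=0$, and $H\le(1+o(1))\,\varepsilon^*\ln(1/\varepsilon^*)/\ln\ln(1/\varepsilon^*)$ as $\varepsilon^*\to0$, uniformly over problems.*

All proofs are in the appendix. The idea behind part (b) is as follows. Fix a plan, and call a scenario bad if the plan does no better than the default in it. Consider a chain of informed types. The first is almost certain that the scenario is good, and each later type assigns $L$ times higher odds to the bad scenarios.

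Safety forces the expert to cover any shortfall that his contract produces in the bad scenarios. He must then be compensated in the good ones. His more optimistic neighbor can take the same contract, and so earns a higher rent. These increments add up along the chain, but no rent can exceed $\varepsilon$. Hence the whole chain supplies little insurance, and the first-best value falls by only about $\varepsilon$ per step. The most pessimistic type can therefore do almost as well as if he could use the plan only in the good scenarios. By (3.2), $H$ is small.

The menus in part (a) use only the realized payoff, whereas part (b) allows payments to depend on the entire scenario. So every restriction on payments that still permits a share of the realized payoff leads to a loss between $\varepsilon^*$ and $H$. This includes the case in which the default payoff is never observed.

The logarithmic factor is the true value of being able to fine the expert.

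**Proposition 2.** *For every sufficiently small $\varepsilon>0$, there is a one-period problem with two states in which $\varepsilon^*\le\varepsilon$ and $H\ge(1-o(1))\,\varepsilon\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.*

The next result gives a criterion that is easier to check. Let

$$D:=\sup\{\langle x_\pi^-,p\rangle:\ p\in\Delta(\Omega),\ \pi\text{ is first best for }p\}$$

be the largest expected shortfall of a first-best plan.

**Proposition 3.** *For every distribution $p$ and plan $\pi$,*

$$\varepsilon^*\ge\tfrac14\langle x_\pi^-,p\rangle-\tfrac12\left[V(p)-\langle x_\pi,p\rangle\right].\tag{4.2}$$

*Moreover, $D/4\le\varepsilon^*\le2\sqrt D$.*

Propositions 1 and 3 yield the characterization announced in the introduction.

**Corollary 1.** *Along any sequence of decision problems with $|x_\pi|\le1$, the conditions $\varepsilon^*\to0$, $\varepsilon^*_+\to0$, $H\to0$, and $D\to0$ are equivalent.*

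### 4.1. A comparison with the literature on contracts and learning

The criterion, and the use of a small share to align incentives, are due to Olszewski and Pęski (2011). In their Section 4.1, they also derive full-surplus extraction from Hannan's Theorem in a variant of their model. The inequality $\varepsilon^*\le H$ is a general form of these ideas. They attribute their impossibility results to differences between contracting and Hannan's setting. Proposition 1 shows that, once the technology is included in the set of plans, the two problems have vanishing losses in exactly the same cases.

Chassang (2013) uses regret methods to approximate linear contracts under limited liability. Camara, Hartline, and Johnsen (2020) and Collina, Gupta, and Roth (2024) construct prior-free mechanisms with regret guarantees. These papers go from learning to contracts. We know of no earlier result that derives a no-regret rule from the existence of safe and nearly first-best contracts.

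Requirements similar to safety appear in Hodges and Lehmann (1952), who constrain the risk of a Bayes rule, and in Even-Dar et al. (2008), who constrain regret relative to a fixed benchmark. Neither paper has a strategic adviser. Echenique and Shmaya (2008) use a test to protect a decision maker from harmful theories. The recent paper "Robust Full Surplus Extraction" (2026) studies a monopolist who contracts with an agent informed about demand.

Olszewski and Sandroni (2007), Babaioff et al. (2011), and Whitmeyer and Zhang (2026) ask whether a contract can attract informed experts and deter uninformed ones. Here an uninformed expert may accept. The obstacle is instead the rent that one informed type earns by imitating another.

## 5. Restricted experts

The chain behind Proposition 1 needs a rich set of types. Suppose now that the informed types form a nonempty set $P\subseteq\Delta(\Omega)$, closed in the weak topology. Safety is still required in every scenario, and payments may depend on the entire scenario. Denote the loss by $\varepsilon^*(P)$.

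Call a positive measure $\nu$ a *residual* of $p\in P$ if $p=\mu+\nu$, where $\mu=\int_P q\,\lambda(dq)$ for some finite positive measure $\lambda$ on $P$. A residual is what remains of $p$ after a part explained by informed types is removed. Define

$$d(P):=\sup\left\{\beta V(p)-V\big(\beta p+(1-\beta)\nu\big)\right\},$$

where the supremum is over all $p\in P$, all residuals $\nu$ of $p$, and all $\beta\in[0,1]$. This number measures how much value can be destroyed by giving extra weight to a residual.

**Proposition 4.** *For every nonempty closed class $P$,*

$$d(P)\le\varepsilon^*(P)\le2\sqrt{d(P)}.$$

*Hence, along any sequence of problems and classes, the loss vanishes if and only if $d(P)$ does. The square root cannot be improved: for every integer $n\ge4$, there is a finite problem and a class with $d(P)\le1/n^2$ and $\varepsilon^*(P)\ge1/(8n)$.*

Intuitively, an expert who guarantees the decision maker's payoff must be compensated somewhere in the support of $p$. Compensation paid on $\mu$ becomes a rent of other types. So the plan must approximately break even on $\nu$.

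Suppose, for example, that $P$ is *identified*: there is a Borel map $\phi:\Omega\to P$ such that $q(\phi=q)=1$ for every $q\in P$. The i.i.d. processes on a finite set of states form such a class. Then $\mu\le p$ forces $\lambda$ to be concentrated on $p$. Every residual is a multiple of $p$, and so $\varepsilon^*(P)=0$, whatever the discount factor and the technology. The required payments may be very large.

The proof uses duality in the manner of Crémer and McLean (1988), McAfee and Reny (1992), and Lopomo, Rigotti, and Shannon (2019). Their conditions restrict beliefs so that every surplus function can be extracted. Ours concerns a given decision problem, allows the plan to be distorted, and incorporates safety. The step from approximate to exact incentives uses the profit-sharing device of Madarász and Prat (2017). Pomatto (2021) characterizes the classes of theories that admit nonmanipulable tests.

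## 6. Forecasting technology

We now return to repeated forecasting. Let $S$ be a finite set of states and $\Omega=S^\infty$. States are publicly observed at the end of each period. In period $t$, the decision maker either employs the expert ($e_t=1$) or does not ($e_t=0$). If she does, she may take any action in a compact metric space $A$. Otherwise she takes the default action $a^0\in A$. Her utility $u(a,s)$ is continuous, with $u(a^0,\cdot)=0$.

The expert's outside option is $\overline w$ per period, and rehiring him costs $\kappa$. With $e_0=1$, the surplus is

$$x_\pi=(1-\delta)\sum_{t=1}^\infty\delta^{t-1}e_t\left[u(a_t,s_t)-\overline w-\kappa(1-e_{t-1})\right].$$

We write $\kappa=\infty$ when rehiring is infeasible. The cases $\kappa=0$ and $\kappa=\infty$ correspond to the reversible and irreversible contracts of Olszewski and Pęski. We do not normalize payoffs here, since the proofs of Proposition 1(a) and of (4.2) do not use the normalization.

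Let $\overline u:=\max u$, and let $g(f):=\max_aE^fu(a,s)$ for $f\in\Delta(S)$.

**Assumption 1.** **(a)** $0<\overline w<\overline u$. **(b)** $g(f^0)=0$ for some $f^0\in\Delta(S)$.

That is, forecasts are costly, some forecast is worth its cost, and the default action is optimal under some forecast.

**Proposition 5.** *Under Assumption 1, there are constants $c_1,c_2>0$, depending only on $u$ and $\overline w$, such that for all $\delta\in[\frac12,1)$ and $\kappa\in[0,\infty]$,*

$$c_1\min\left\{1,\sqrt{(1+\kappa)(1-\delta)}\right\}\le\varepsilon^*\le H\le c_2\min\left\{1,\sqrt{(1+\kappa)(1-\delta)}\right\}.$$

The upper bound uses the perturbed-leader rule of Hannan (1957) and Kalai and Vempala (2005). Square-root bounds of this kind are familiar in learning with switching costs. The new part is that no contract improves the order. To show this, we construct a process under which retaining the expert is first best and has zero expected surplus, while the value of the relationship fluctuates by amounts comparable to the cost of rehiring. We then apply (4.2).

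For irreversible dismissal, $H$ can be computed in the limit.

**Proposition 6.** *Under Assumption 1, if $\kappa=\infty$, then*

$$\lim_{\delta\to1}\varepsilon^*_+=\lim_{\delta\to1}H=(\overline u-\overline w)\left(\frac{\overline w}{\overline u}\right)^{\overline u/(\overline u-\overline w)}.$$

The asymptotically optimal rule dismisses the expert when the accumulated deficit reaches a random threshold. When fines are allowed, the formula is an upper bound on the limiting loss; we do not determine the exact value in that case.

**Remark 1.** *Free rehiring is not enough if states are observed only while the expert is employed. Let $S=\{-1,1\}$, $A=\{-1,0,1\}$, $u(a,s)=as$, $\overline w=1/10$, and $\kappa=0$. Choose $n$ so that $\delta^n\to\frac12$ as $\delta\to1$. Let all states be independent fair coins, except that if $s_{n+1}=1$, the next $n$ states repeat the first $n$.*

*Consider the plan that observes the first $n+1$ states, and bets on the repetition if $s_{n+1}=1$. Observing $s_t$, for $t\le n$, costs $\overline w$ and is worth $\delta^{n+1}(1-\overline w)/2>\overline w$ in period-$t$ terms. So the plan would be first best if $s_{n+1}$ were revealed for free at the end of period $n+1$, and it is within $o(1)$ of the first best. With probability $\frac12$, it loses $\overline w/2+o(1)$. By (4.2), $\liminf_{\delta\to1}\varepsilon^*\ge\overline w/16$.*

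## 7. Appendix

### 7.1. Proof of Proposition 1

Given an $\varepsilon$ first best menu, define the rent $R(m):=\sup_{c\in\mathcal C}\langle w_c,m\rangle$. Safety makes $R$ finite, and the default contract makes it nonnegative. If $c$ is $\eta$-optimal for a type $p$ and $\eta$ is small, then

$$R(p)-\eta\le\langle w_c,p\rangle\le\langle x_c,p\rangle-V(p)+\varepsilon\le\varepsilon.\tag{7.1}$$

Thus $0\le R(m)\le\varepsilon|m|$ whenever $m$ is a multiple of a type.

**Lemma 1.** *Consider an $\varepsilon$ first best menu when types are unrestricted. Let $m,m',m''$ be positive measures such that $|m|\le1$, $m\ge m'\ne0$, and $m-m'=L(m'-m'')$ for some $L>0$. Then*

$$V(m)\ge V(m')-\varepsilon+L\left[R(m')-R(m'')\right].$$

*Proof.* Let $c$ be $\eta$-optimal for type $m'/|m'|$, with $\eta$ small. Since $m=(1+L)m'-Lm''$,

$$\begin{aligned}V(m)\ge\langle x_c,m\rangle&=\langle x_c-w_c,m'\rangle+\langle x_c-w_c,m-m'\rangle+(1+L)\langle w_c,m'\rangle-L\langle w_c,m''\rangle\\&\ge V(m')-\varepsilon|m'|-\varepsilon|m-m'|+(1+L)(R(m')-\eta)-LR(m'').\end{aligned}$$

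The four terms are bounded using, in order, the first-best requirement, safety, the optimality of $c$, and the definition of $R$. Let $\eta\to0$, and use $R(m')\ge0$. ■

For a plan $\pi$ and a distribution $p$, let $p^G$ and $p^B$ be the restrictions of $p$ to $\{x_\pi>0\}$ and $\{x_\pi\le0\}$.

We begin with part (b). Fix $\pi$, $p$, and an $\varepsilon$ first best menu. Put

$$m_k:=p^G+L^{-k}p^B,\qquad k=0,\dots,n+1.$$

Lemma 1 applies to $(m_{k-1},m_k,m_{k+1})$ for $k=1,\dots,n$. When we add these $n$ inequalities, the rents telescope:

$$V(p)\ge V(m_n)-n\varepsilon+L\left[R(m_1)-R(m_{n+1})\right]\ge V(m_n)-(n+L)\varepsilon.$$

Moreover, $V(m_n)\ge\langle x_\pi,m_n\rangle\ge\langle x_\pi^+,p\rangle-L^{-n}$. Now (4.1) follows from (3.2).

If $\varepsilon^*=0$, let $n\to\infty$. For small $\varepsilon^*>0$, put $\ell=\ln(1/\varepsilon^*)$, $L=\ell/(\ln\ell)^2$, and $n=\lceil\ell/\ln L\rceil$. Then $L^{-n}\le\varepsilon^*$ and $n+L+1=(1+o(1))\,\ell/\ln\ell$.

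We turn to part (a). Clearly $\varepsilon^*\le\varepsilon^*_+$. Take an $\varepsilon$ first best menu with $w\ge0$, and any $\pi$ and $p$ with $p^G\ne0$. Let $c$ be $\eta$-optimal for $p^G/|p^G|$, with $\eta$ small. Then

$$V(p)\ge\langle x_c-w_c,p^G\rangle+\langle x_c-w_c,p^B\rangle\ge V(p^G)-\varepsilon\ge\langle x_\pi^+,p\rangle-\varepsilon.$$

The conclusion is trivial if $p^G=0$. By (3.2), $H\le\varepsilon^*_+$.

Conversely, for each $\pi$ choose a lottery $\sigma(\pi)$ with $x_{\sigma(\pi)}\ge x_\pi^+-H$. Offer all these lotteries, each with the payment $\theta(y-\min y)$, where $\theta>0$. Payments are at most $\theta Y$, where $Y=\max y-\min y$. So all contracts are $(H+\theta Y)$-safe.

Fix a type $p$, and let $k=\langle y(\pi^0,\cdot)-\min y,p\rangle\ge0$. Every contract satisfies $\langle w_c,p\rangle\le\theta(\langle x_c,p\rangle+k)$, with equality except possibly for the default contract. By choosing $\sigma(\pi)$ for a first-best plan $\pi$, the expert gets at least $\theta(V(p)-H+k)$. Hence every $\theta^2$-optimal contract has $\langle x_c,p\rangle\ge V(p)-H-\theta$. The menu is therefore $(H+\theta+\theta Y)$ first best. Let $\theta\to0$. ■

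### 7.2. Proof of Proposition 2

Put

$$L=\ln(1/\varepsilon),\qquad n=\lfloor L/\ln L\rfloor-1,\qquad\theta=2/L,\qquad r=\varepsilon/(1+\theta n).$$

Then $L^{n+1}\le1/\varepsilon$ and $r=(1-o(1))\varepsilon$. There are two states, good and bad, and plans $k=0,\dots,n$, of which 0 is the default. Plan $k$ has surplus $kr$ in the good state and $-z_k$ in the bad state, where $z_0=0$ and $z_k=\varepsilon(L+\dots+L^k)$. For small $\varepsilon$, all surpluses lie in $[-1,1]$.

Apply (3.1) to plan $n$, and let $\bar k$ be the mean of an optimal lottery. The good state gives $r\bar k\ge nr-H$. Since $z_k\ge rLk$, the bad state gives $rL\bar k\le H$. Therefore

$$H\ge\frac{nr}{1+1/L}=(1-o(1))\,\frac{\varepsilon L}{\ln L}.$$

Now offer each plan $k$ with the payment $\theta kr$ in the good state and $-z_k$ in the bad state. These contracts are 0-safe. Consider a type who assigns probability $q$ to the good state. Let $k^*$ be first best for him, and let $k$ be $\eta$-optimal, where $\eta=\varepsilon/(nL)$. His first-best value satisfies $V\le qk^*r$.

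If $k\ge k^*-1$, the decision maker gets

$$(1-\theta)qkr\ge qk^*r-r-\theta nr\ge V-\varepsilon.$$

Suppose instead that $k\le k^*-2$. Since $k^*$ is at least as good as $k^*-1$, we have $qr\ge(1-q)\varepsilon L^{k^*}\ge(1-q)\varepsilon L^{k+2}$. Moving from $k$ to $k+1$ would raise the expert's payoff by

$$\theta qr-(1-q)\varepsilon L^{k+1}\ge qr/L.$$

So $qr\le L\eta$, and $V\le nqr\le\varepsilon$. The decision maker gets at least $0\ge V-\varepsilon$. Thus the menu is $\varepsilon$ first best. ■

### 7.3. Proof of Proposition 3

Take an $\varepsilon$ first best menu, and apply Lemma 1 with $m=p$, $m'=p^G+\frac12p^B$, $m''=p^G$, and $L=1$. This gives

$$V(p)\ge V(m')-2\varepsilon\ge\langle x_\pi,p\rangle+\tfrac12\langle x_\pi^-,p\rangle-2\varepsilon,$$

which proves (4.2). It follows that $\varepsilon^*\ge D/4$.

Next, take $\theta\in(0,1]$, and offer every plan $\pi$ with the payment $\theta x_\pi^+-x_\pi^-$. The decision maker gets $(1-\theta)x_\pi^+\ge0$. Type $p$ gets at least $\theta V(p)-D$ from a first-best plan. So any $\eta$-optimal plan $\pi$ has $\langle x_\pi^+,p\rangle\ge V(p)-(D+\eta)/\theta$. Since $V(p)\le1$, the decision maker gets at least $V(p)-\theta-(D+\eta)/\theta$. Let $\eta\to0$ and minimize over $\theta$. ■

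### 7.4. Proof of Proposition 4

*Lower bound.* Take an $\varepsilon$ first best menu, a type $p\in P$, and a decomposition $p=\mu+\nu$ in which $\nu$ is a residual. Let $c$ be $\eta$-optimal for $p$, with $\eta$ small. By (7.1), $\langle x_c,p\rangle\ge V(p)-\varepsilon-\eta$. Since every type's rent is at most $\varepsilon$, we also have $\langle w_c,\mu\rangle\le\varepsilon|\mu|$. By safety,

$$\langle x_c,\nu\rangle\ge\langle w_c,p\rangle-\langle w_c,\mu\rangle-\varepsilon|\nu|\ge-\eta-\varepsilon.$$

Hence $V(\beta p+(1-\beta)\nu)\ge\beta V(p)-\varepsilon-\eta$, and so $d(P)\le\varepsilon$.

*Upper bound.* Since $\varepsilon^*(P)\le1$, we may assume that $d(P)<1$. Fix $e\in(d(P),1)$ and $p\in P$. We claim that there are a lottery $\sigma$ and a function $W\in C(\Omega)$ such that

$$\langle x_\sigma,p\rangle>V(p)-e,\qquad x_\sigma-W>-e,\qquad\langle W,p\rangle>0,\qquad\langle W,q\rangle<e\ \text{ for all }q\in P.\tag{7.2}$$

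As $(\sigma,W)$ varies, the slacks in these four constraints form a convex subset of $\mathbb R\times C(\Omega)\times\mathbb R\times C(P)$. If the claim fails, this set misses the open cone of strictly positive elements. The Hahn–Banach and Riesz theorems then give numbers $\alpha,\gamma\ge0$ and positive measures $\nu'$ on $\Omega$ and $\lambda'$ on $P$, not all zero, such that

$$\alpha\left[\langle x_\sigma,p\rangle-V(p)+e\right]+\langle x_\sigma-W+e,\nu'\rangle+\gamma\langle W,p\rangle+\langle e-W,\mu'\rangle\le0$$

for all $(\sigma,W)$, where $\mu'=\int q\,\lambda'(dq)$.

Since $W$ is arbitrary, $\gamma p=\mu'+\nu'$. In particular $\alpha+\gamma>0$, and we normalize so that $\alpha+\gamma=1$. Maximizing over $\sigma$ yields

$$V(\alpha p+\nu')\le\alpha V(p)-e.$$

This is impossible if $\gamma=0$, because then $\nu'=0$. If $\gamma>0$, then $\nu'/\gamma$ is a residual of $p$, and the inequality contradicts $e>d(P)$. This proves the claim.

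For each $p\in P$, choose $(\sigma,W)$ satisfying (7.2), and offer $\sigma$ with the payment $(1-\theta)W+\theta x_\sigma$, where $\theta=\sqrt e$. The decision maker gets $(1-\theta)(x_\sigma-W)$, so these contracts are $e$-safe. The default contract has the same form, with $x_\sigma=W=0$.

Type $q$ gets at least $\theta(V(q)-e)$ from the contract designed for him, and every contract has $\langle W,q\rangle\le e$. So any $\eta$-optimal choice satisfies $\langle x_\sigma,q\rangle\ge V(q)-(e+\eta)/\theta$. The decision maker then gets at least

$$(1-\theta)\left[V(q)-\frac{e+\eta}{\theta}-e\right]\ge V(q)-\theta-\frac{e+\eta}{\theta}.$$

Let $\eta\to0$, and then let $e\to d(P)$.

*Tightness.* Let $\alpha=1/n^2$. The scenarios are the nodes of a complete binary tree with depths $0,\dots,n$. Consider a walk that starts at node $v$. At a nonterminal node, it stops with probability $\alpha$, and otherwise moves to a uniformly chosen child. It always stops at a terminal node. Let $p_v$ be the distribution of its stopping point, and let $P$ be the set of all $p_v$.

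Besides the default, there is one plan for each nonterminal node $v$. If $v$ has depth $i$, its plan has surplus $(i+1)/n$ at the strict descendants of $v$, and $-1$ elsewhere.

Under $p_v$, plan $v$ yields at least $(i+1)/n-2\alpha$. The plans of its strict ancestors yield at most $i/n$, and all other plans yield at most 0. So plan $v$ is first best by a margin of at least $1/(2n)$. Its expected shortfall is $\alpha$, so its surplus integrates to at least $-\alpha$ against every residual of $p_v$. Terminal types are point masses, and their residuals are multiples of themselves. Hence $d(P)\le\alpha$.

Suppose a menu is $\varepsilon$ first best with $\varepsilon<1/(8n)$. Let $v$ be nonterminal, and let $c$ be $\eta$-optimal for $p_v$, with $\eta$ small. By (7.1), $c$ puts probability at least $\frac34$ on plan $v$. Thus $x_c(v)\le-\frac12$, and safety gives $w_c(v)\le-\frac14$. Letting $\eta\to0$, we obtain

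$$R(p_v)\le-\frac\alpha4+\max\{R(p_{v'}):v'\text{ is a child of }v\}.$$

Starting from the root, we find a terminal type whose rent is at least $n\alpha/4>\varepsilon$. This contradicts (7.1). ■

### 7.5. Proof of Proposition 5

Let $\gamma_t=(1-\delta)\delta^{t-1}$, $M=\max|u-\overline w|$, and $b=\overline u-\overline w$. Note that $\sum_t\gamma_t^2\le1-\delta$.

*Upper bound.* The default plan shows that $H\le M$, so assume that $\kappa<\infty$. Fix $\pi$ and $\omega$, and let $X_t$ be the part of $x_\pi(\omega)$ that accrues before period $t$. It is known at the start of period $t$, and

$$-(M+\kappa)\gamma_t\le X_{t+1}-X_t\le M\gamma_t.$$

Draw $\xi$ uniformly from $[-h,h]$, where $h>0$. In period $t$, copy $\pi$ if $X_t>\xi$, and do not employ the expert otherwise. Consider the quantity

$$(X_{t+1}-\xi)^+-(X_t-\xi)^+-\mathbf 1\{X_t>\xi\}(X_{t+1}-X_t).$$

It is at most $M\gamma_t$ at an upcrossing ($X_t\le\xi<X_{t+1}$), at most $(M+\kappa)\gamma_t$ at a downcrossing, and zero otherwise. Rehiring costs beyond those of $\pi$ arise only just after an upcrossing, and are then at most $\kappa\gamma_t$.

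Every downcrossing except possibly the first can be charged to the preceding upcrossing. So the surplus of our rule is at least

$$(x_\pi-\xi)^+-(-\xi)^+-(M+\kappa)(1-\delta)-2(M+\kappa)\sum_t\gamma_t\mathbf 1\{X_t\le\xi<X_{t+1}\}.$$

An upcrossing at $t$ has probability at most $M\gamma_t/(2h)$. Taking expectations over $\xi$ and using Jensen's inequality, we obtain

$$H\le\frac h4+(M+\kappa)(1-\delta)+\frac{M(M+\kappa)(1-\delta)}h.$$

Take $h=2\sqrt{M(M+\kappa)(1-\delta)}$. Together with $H\le M$, this gives $H\le\min\{M,\,2\sqrt{M(M+\kappa)(1-\delta)}\}$.

*Lower bound.* Let $s^*$ be a state in which $\overline u$ is attained, and let $\rho=1-f^0(s^*)$. Assumption 1 implies that $\rho>0$. Let $f(\alpha)$ be the mixture that puts weight $1-\alpha$ on $s^*$ and weight $\alpha$ on $f^0$. Put

$$K=\min\left\{\kappa,\frac b{2(1-\delta)}\right\}.$$

By the intermediate value theorem, there is an $\alpha\in(0,1)$ such that

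$$g(f(\alpha))-\overline w+\delta(1-\alpha\rho)K=K.\tag{7.3}$$

We define a process $p$, with conditional distributions $f_t$, by means of a variable $Z_t\in[0,K]$ that starts at $Z_1=0$.

- If $Z_t=K$, let $f_t=f(\alpha)$. Set $Z_{t+1}=K$ if $s_t=s^*$, and $Z_{t+1}=0$ otherwise.
- If $Z_t<K$, set $Z_{t+1}=\min\{K,(Z_t+\overline w)/\delta\}$. Choose $f_t$ so that $g(f_t)=\overline w+Z_t-\delta Z_{t+1}$. This number lies in $[0,\overline u]$, so such an $f_t$ exists.

Let $E_t$ denote expectation given the states before period $t$. In both cases, $Z_t=g(f_t)-\overline w+\delta E_tZ_{t+1}$. Since $0\le Z_t\le\kappa$, every feasible plan satisfies

$$e_{t-1}Z_t\ge E_t\left\{e_t\left[u(a_t,s_t)-\overline w-\kappa(1-e_{t-1})\right]+\delta e_tZ_{t+1}\right\}.$$

Summing with weights $\gamma_t$ shows that $V(p)=0$.

The plan $\pi$ that always employs the expert and best responds to $f_t$ attains equality. It is therefore first best, and

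$$x_\pi=\sum_t\gamma_t\zeta_t,\qquad\zeta_t:=u(a_t,s_t)-\overline w+\delta Z_{t+1}-Z_t,\qquad E_t\zeta_t=0.$$

By (4.2), $\varepsilon^*\ge E|x_\pi|/8$. It remains to bound $E|x_\pi|$ from below. In what follows, $c$ and $C$ denote positive constants that depend only on $u$ and $\overline w$.

We have $|\zeta_t|\le M+K$. Equation (7.3) gives $\delta\alpha\rho K\le b$, so the conditional variance of $\delta Z_{t+1}$ is at most $bK$. Thus $E_t\zeta_t^2\le C(1+K)$.

Since $g(f(\alpha))\ge\overline u-2M\alpha$, equation (7.3) also gives $\alpha\ge b/(4M+2K)$. When $Z_t=K$, the mean of $\zeta_t$ under $f^0$ is at most $-\overline w-\rho K$. In such periods,

$$E_t\zeta_t^2\ge\alpha(\overline w+\rho K)^2\ge c(1+K).$$

Let $q_t$ be the probability that $Z_t=K$. We have $g(f_t)=0$ unless $Z_t=K$ or $Z_{t+1}=K$. Since $Ex_\pi=0$ and $\delta\ge\frac12$,

$$\overline w=\sum_t\gamma_tEg(f_t)\le\overline u\sum_t\gamma_t(q_t+q_{t+1})\le3\overline u\sum_t\gamma_tq_t.$$

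By Hölder's inequality, $\sum\gamma_tq_t\le(\sum\gamma_t^2q_t)^{1/3}(\sum\gamma_t^{1/2})^{2/3}$. Also $\sum\gamma_t^{1/2}\le2/\sqrt{1-\delta}$. Therefore $\sum\gamma_t^2q_t\ge c(1-\delta)$. With $v:=(1+K)(1-\delta)$, we conclude that $Ex_\pi^2\ge cv$.

The Burkholder–Rosenthal inequality (Burkholder (1973)) states that, for martingale differences $d_t$ and a universal constant $C_0$,

$$E\Big(\sum d_t\Big)^4\le C_0\Big[E\Big(\sum E_td_t^2\Big)^2+\sum Ed_t^4\Big].$$

For $d_t=\gamma_t\zeta_t$, it gives $Ex_\pi^4\le C(v^2+v^3)$. This is at most a constant times $v^2$, because $v\le1+b/2$. By Hölder's inequality,

$$E|x_\pi|\ge\frac{(Ex_\pi^2)^{3/2}}{(Ex_\pi^4)^{1/2}}\ge c\sqrt v.$$

Finally, $v\ge\min\{(1+\kappa)(1-\delta),\,b/2\}$. ■

### 7.6. Proof of Proposition 6

By Proposition 1(a), it suffices to find the limit of $H$. Let $b=\overline u-\overline w$, $\beta=\overline w/\overline u$, and $H_\infty=b\beta^{\overline u/b}$. Below, $o(1)$ denotes terms that vanish as $\delta\to1$, uniformly over plans, scenarios, and periods.

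*Upper bound.* Define a distribution function on $[0,\infty)$, with an atom at 0, by

$$F(\tau)=\left(\frac\beta{1-\tau}\right)^{\overline u/b}\ \text{ for }\tau\le1-\beta,\qquad F(\tau)=1\ \text{ for }\tau>1-\beta.$$

For all $\tau\ge0$,

$$b(1-\tau)F(\tau)-\overline w\int_0^\tau F\le H_\infty,\qquad\overline w\int_0^\tau(1-F)\le H_\infty.\tag{7.4}$$

Indeed, the first expression equals $H_\infty$ at 0, has derivative zero up to $1-\beta$, and decreases afterwards. Evaluating it at $1-\beta$, and using $b\beta=\overline w(1-\beta)$, gives the second inequality.

Fix a plan $\pi$. First, employ the expert exactly as $\pi$ does, but switch between the action of $\pi$ and $a^0$ by the rule of Section 7.5, applied to the gross gains $e_tu(a_t,s_t)$. These switches are free, and the estimate in that section also holds over any finite number of periods. So, at every date, the expected accumulated gross gain is at least the positive part of that of $\pi$, less $o(1)$.

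Let $Y_t$ be the surplus that this lottery accumulates before period $t$, averaged over $\xi$. It is a function of past states, and $Y_1=0$. Its increments are $o(1)$, and are at most $b\gamma_t$. Moreover,

$$Y_t\ge-\overline w(1-\delta^{t-1})-o(1),\qquad Y_\infty\ge x_\pi-o(1).$$

Define $\tau\ge0$ by $\inf_tY_t=-\overline w\tau$. Since $Y_\infty\le Y_t+b\delta^{t-1}$ for every $t$, we obtain

$$-\overline w\tau\le Y_\infty\le-\overline w\tau+b(1-\tau)+o(1).\tag{7.5}$$

Second, draw $T$ from $F$, independently of $\xi$, and dismiss the expert as soon as $Y_t\le-\overline wT$. The expected surplus is then at least

$$(1-F(\tau))\,Y_\infty-\overline w\Big(\tau F(\tau)-\int_0^\tau F\Big)-o(1).$$

If $Y_\infty>0$, the upper bound in (7.5) and the first inequality in (7.4) show that this is at least $Y_\infty-H_\infty-o(1)$. If $Y_\infty\le0$, the lower bound in (7.5) and the second inequality in (7.4) show that it is at least $-H_\infty-o(1)$. Hence $H\le H_\infty+o(1)$.

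*Lower bound.* Divide time into blocks of length $N$, where $N\to\infty$ and $N(1-\delta)\to0$. Let $s^*$ be as in Section 7.5, and put $\alpha=(\overline w/b)(\delta^{-N}-1)$.

Define a process $p$ as follows. Until a success occurs, states are drawn from $f^0$, except in the last period of each block. In that period the state is $s^*$ (a success) with probability $\alpha$, and is some other fixed state otherwise. After a success, the state is $s^*$ forever.

Gross gains in the last periods of blocks contribute $O(1/N)$ to any surplus. All other gross gains before a success have nonpositive expectation. In the absence of an earlier success, retaining the expert through block $j+1$ costs $\overline w\delta^{jN}(1-\delta^N)$. The chance of a success at the end of that block is worth $\alpha b\delta^{(j+1)N}$, which is the same amount. Dismissing him earlier forfeits this chance. Hence $V(p)=o(1)$.

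Choose $J$ so that $\delta^{JN}\to\beta$. Let $\pi$ retain the expert for $J$ blocks while taking action $a^0$, and dismiss him if there has been no success by then. After a success within those blocks, it retains him forever and takes the best action for $s^*$. Then $\langle x_\pi,p\rangle=0$, and so

$$\langle x_\pi^+,p\rangle=\langle x_\pi^-,p\rangle\ge(1-\alpha)^J\,\overline w\,(1-\delta^{JN})\to\beta^{\overline w/b}\,\overline w\,(1-\beta)=H_\infty.$$

By (3.2), $H\ge H_\infty-o(1)$. ■
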